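# On-line Sampling with Confidence Conditional on the Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line sampling algorithm decides from the data how many examples to draw. Its usual guarantee averages over all stopping times, so the runs that stop early may be mostly wrong. We determine how many examples are needed if the answer must be correct with probability $1-\delta$ *given the stopping time*. For selecting one of $n$ hypotheses with at least half the best edge $\gamma_0$, given a lower bound $\gamma\le\gamma_0$, the optimum is $\Theta(\ln(n/\delta)/(\gamma\gamma_0))$. For estimating a probability $p$ within a slowly varying tolerance $\rho(p)$, the optimum at every $p$ is, up to absolute constants, the Hardy–Littlewood maximal function of the usual sample size. For an arbitrary problem with finitely many outcomes and answers, and outcome probabilities bounded below, it is $(\Gamma(p)+o(1))\ln(1/\delta)$, where $\Gamma$ is the critical value of a martingale game. Restricting this game to one move gives Chernoff's classical constant.

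## 1. Introduction and Motivation

Questions about a large database can often be answered from a random sample. The right sample size usually depends on the very quantities one wants to learn. A batch method must therefore prepare for the hardest case, whereas an on-line method can stop early when the data turn out to be easy.

Domingo, Gavaldà and Watanabe [DGW98] studied this issue for hypothesis selection. There are $n$ hypotheses, the best has accuracy $1/2+\gamma_0$, and one must output a hypothesis of accuracy at least $1/2+\gamma_0/2$. Given a lower bound $\gamma\le\gamma_0$, and ignoring logarithms, Batch Selection uses $1/\gamma^2$ examples and their algorithm CS uses $1/(\gamma\gamma_0)$. Their algorithm AS uses $1/\gamma_0^2$ and needs no $\gamma$, which seems to make CS obsolete.

Their analysis of AS passes through a strong claim: for every $t$, the output is good with probability $1-\delta$ *given that the algorithm stops at step $t$*. We call this property conditional reliability. It says that the running time, which the user always sees, gives no reason to doubt the answer. One may then discard the runs that miss a deadline, or start any number of independent runs and keep the first to finish. The ordinary guarantee survives neither operation. AS does not in fact have this property (see Section 3.1). So we ask how much of the saving of on-line sampling is compatible with it.

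Under the ordinary guarantee the optimal costs are well understood. Chernoff [Che59] found the constant in front of $\ln(1/\delta)$, and his theory has been extended to several good answers [DK19] and to very general models [DS26]. Optimal or nearly optimal stopping rules for means appear in [DKLR00, MSA08, NRTT24]. An iterated logarithm is sometimes unavoidable [Far64].

Conditional confidence also has a long history [Kie77]. Inference given the stopping time or an interim decision is studied in [OC03, CA23, Int27]. In that work the selection rule, or a class of such rules, is given, and one asks what can be inferred afterwards. Here the accuracy is prescribed and we optimize over all stopping rules. In simulation, the bias caused by deadlines is well known [GH90], and it motivated Fill's interruptible sampler [Fil98]. We know of no earlier determination of the optimal sample size under conditional reliability.

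We give three results, each with matching upper and lower bounds.

* **Selection.** The optimum is $\Theta(\ln(n/\delta)/(\gamma\gamma_0))$. A restarted version of CS attains it, with no independence assumption on the hypotheses. Thus the bound of CS is exactly the price of the guarantee claimed for AS.
* **Estimation.** Let $N(p)\ln(1/\delta)$ be the usual sample size for estimating a probability $p$ within a tolerance $\rho(p)$. The conditional optimum is $\Theta(N^*(p)\ln(1/\delta))$, where $N^*(p)$ is the supremum of the averages of $N$ over intervals containing $p$. One algorithm attains this at every $p$, and its output is independent of its running time.
* **General problems.** For any problem with finitely many outcomes and answers, and outcome probabilities bounded below, we find the exact constant in front of $\ln(1/\delta)$. It is the largest number of mistakes per unit of relative entropy that an adversary can force by moving the log-odds as a martingale.

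The results share one mechanism. An algorithm that stops by time $t$ on an easy instance also does so, occasionally, on hard ones. Conditioned on this event, the examples form a new exponential family, a fact familiar from selective inference [FST14]. Its log-partition function is convex, lies below $t$ times the original one, and must bend wherever the good answer changes. We show that these constraints determine the cost. Our estimator builds on the block simulations of Mossel and Peres [MP05], and its output law is a "ladder" in the sense of [MLNW19]. The correspondence between martingales and convex envelopes is classical [AM95].

Section 2 contains the definitions and two tools. Section 3 presents the algorithms and the lower bounds. Section 4 compares the costs and draws some consequences.

## 2. Preliminaries

An *instance* is a distribution of examples. A *problem* specifies which answers are good and which are bad for each instance in a set called the *promise*. Outside the promise all answers count as good. An algorithm draws independent examples, may use private randomness, and outputs an answer after $\tau\le\infty$ examples.

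An algorithm is **conditionally $\delta$-reliable** if, for every instance and every finite $t$,
$$\Pr\{\tau=t\text{ and the output is bad}\}\le\delta\Pr\{\tau=t\}.$$
It is **$\delta$-reliable under deadlines** if the same holds with $\tau\le t$ in place of $\tau=t$. The first property implies the second. Our algorithms have the first, and our lower bounds assume only the second.

We write $L=\ln(1/\delta)$ and $\operatorname{logit}x=\ln(x/(1-x))$. Relative entropy is $D(\cdot\|\cdot)$, and a number in $[0,1]$ stands for a Bernoulli law. The letters $c,C$ denote positive absolute constants. We use standard facts about relative entropy and types [CT06]. We also use the Hoeffding bound: a sum of $s$ independent $\pm1$ variables falls at least $d$ below its mean with probability at most $e^{-d^2/(2s)}$.

A *round of size $t$* draws exactly $t$ fresh examples, and then either outputs an answer or passes. It is *safe* if $\Pr\{\text{bad output}\}\le\delta\Pr\{\text{output}\}$ on every instance.

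**Lemma 2.1.** (a) An algorithm that runs safe rounds until one of them outputs is conditionally $\delta$-reliable. Each round may be chosen using all earlier examples, including extra examples drawn between rounds.

(b) Suppose the sizes are $t_1,2t_1,4t_1,\dots$, and on some instance every round of size at least $t^*$ outputs with probability at least $3/4$. Then the expected total size of the rounds is at most $6\max(t_1,t^*)$.

*Proof.* (a) Condition on the history before a round that would end at time $t$, apply safety, and sum over these histories.

(b) Let $T\le2\max(t_1,t^*)$ be the first size that is at least $t^*$. The earlier rounds cost less than $T$. The rest cost at most $\sum_{i\ge0}2^iT4^{-i}=2T$ in expectation. ∎

For the lower bounds, consider instances $P_\theta(z)=\nu(z)e^{\langle\theta,\phi(z)\rangle-A(\theta)}$ on a finite set, where $\theta\in\mathbb R^d$ and $\nu>0$. Fix $t$ and let $S=\sum_{i\le t}\phi(z_i)$. This sum includes any of the first $t$ examples that the algorithm does not read.

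**Lemma 2.2.** Let $E,E'$ be events determined by the first $t$ examples and the private randomness. Then
$$\psi(\theta)=\ln\Pr\nolimits_\theta\{E\}+tA(\theta)$$
is either identically $-\infty$, or smooth and convex with gradient $\mathrm E_\theta[S\mid E]$. In the second case, if $\Pr\{E'\mid E\}$ equals $y$ at $\theta$ and $y'\ne y$ at $\theta'$, then
$$\langle\nabla\psi(\theta)-\nabla\psi(\theta'),\theta-\theta'\rangle\ge(y-y')(\operatorname{logit}y-\operatorname{logit}y').$$

*Proof.* The function $e^{\psi(\theta)}$ is a finite nonnegative combination of exponentials $e^{\langle\theta,S\rangle}$. If it is nonzero, the laws conditioned on $E$ form an exponential family with log-partition function $\psi$. The left side of the inequality is the sum of the two relative entropies between its members at $\theta$ and $\theta'$. The right side is the same sum for the indicator of $E'$, so data processing applies. ∎

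By Markov's inequality, $t=\lfloor2\,\mathrm E\tau\rfloor$ satisfies $\Pr\{\tau\le t\}\ge1/2$. To bound $\mathrm E\tau$ from below up to a constant, it therefore suffices to bound every $t$ with this property.

## 3. Conditionally Reliable Algorithms and Their Analysis

### 3.1 Restarted Constrained Selection Algorithm

The *edge* of a hypothesis is its accuracy minus $1/2$. Let $h_0$ have the largest edge, $\gamma_0$, among $n$ hypotheses. The promise is $\gamma_0\ge\gamma>0$, and a hypothesis is good if its edge is at least $\gamma_0/2$. The *score* of a hypothesis is its number of correct predictions minus its number of wrong ones.

The following algorithm runs the constant-decrement version of CS in rounds. It reports only at the end of a round.

> **Algorithm RCS$(\delta,\gamma)$**
> 1. Set $B=\lceil30\ln(4n/\delta)/\gamma\rceil$.
> 2. For $t=1,2,4,\dots$, reset all scores and process $t$ fresh examples. If some score reached $B$, output a hypothesis whose score reached it first, and stop.

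**Theorem 3.1.** RCS is conditionally $\delta$-reliable, and $\mathrm E\tau\le4B/\gamma_0$ on every instance in the promise.

*Proof.* Let $F_g(t)$ be the probability that a $\pm1$ walk with up-probability $1/2+g$ reaches $B$ within $t$ steps. By coupling, it is nondecreasing in $g$. The probability of reaching $B$ for the first time at step $s$ is
$$c_s(1/2+g)^{(s+B)/2}(1/2-g)^{(s-B)/2},$$
where $c_s$ counts paths. When $c_s>0$, its logarithmic derivative in $g$ is $(2B-4gs)/(1-4g^2)$.

Put $t^*=3B/(5\gamma_0)$. For $s\le t^*$ and $\gamma_0/2\le g\le2\gamma_0/3$, this derivative is at least $2B/5$. Hence for $t\le t^*$,
$$nF_{\gamma_0/2}(t)\le ne^{-B\gamma_0/15}F_{2\gamma_0/3}(t)\le\tfrac\delta4F_{\gamma_0}(t).\tag{1}$$
The left side bounds the probability of a bad output, and the round outputs with probability at least $F_{\gamma_0}(t)$. So these rounds are safe.

Now let $t\ge t^*$ and $s=\lfloor t^*\rfloor$. After $s$ steps the score of $h_0$ has mean $2\gamma_0s\ge6B/5-1$. By the Hoeffding bound, it is at most $B-1$ with probability at most $e^{-B\gamma_0/30}\le\delta/4$. Thus the round outputs with probability at least $3/4$.

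A bad output requires either this event or that a bad hypothesis reaches $B$ within $s$ steps. By (1), it has probability at most $\delta/2$, so this round is safe too. Lemma 2.1 gives both claims. ∎

Next we show that the cost cannot be improved, even by an algorithm tuned to the instance.

**Theorem 3.2.** Let the hypotheses be the $n\ge2$ coordinate functions on $\{\pm1\}^n$, and let $\delta\le1/4$ and $0<\gamma\le\gamma_0\le1/4$. There is an instance with best edge $\gamma_0$ on which every algorithm that is $\delta$-reliable under deadlines has
$$\mathrm E\tau\ge\frac{c\ln(n/\delta)}{\gamma\gamma_0}.$$

*Proof.* For an example $(x,y)$ with label $y=\pm1$, let $\phi(x,y)=yx$, and let $\nu$ be the uniform distribution. Then $A(\theta)=\sum_i\ln\cosh\theta_i$, so $0\le A(\theta)\le\|\theta\|_2^2/2$. Hypothesis $i$ has edge $\frac12\tanh\theta_i$.

Put $u=\operatorname{artanh}2\gamma\le3\gamma$ and $u_0=\operatorname{artanh}2\gamma_0\le3\gamma_0$. Our instance is $\theta=u_0e_1$. Suppose that $E=\{\tau\le t\}$ has probability at least $1/2$ there, and take $\psi$ from Lemma 2.2.

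At $\theta=0$, some hypothesis $i$ is output with conditional probability at most $1/n$. At $\theta=ue_i$ it is the only good hypothesis. Writing $g(s)=\psi(se_i)$, Lemma 2.2 gives
$$u\,(g'(u)-g'(0))\ge\Big(1-\delta-\frac1n\Big)\ln\frac{(n-1)(1-\delta)}\delta\ge\frac18\ln\frac n\delta.\tag{2}$$
In particular $t\ge1$. Put $r=\max(u_0,t^{-1/2})$. By convexity and $\psi\le tA$,
$$g(0)\ge2\psi(u_0e_1)-\psi(2u_0e_1)\ge-2\ln2-2tu_0^2\ge-4tr^2.$$
Convexity also gives
$$g(2r)\ge g(0)+ug'(0)+(2r-u)g'(u),\qquad g(-2r)\ge g(0)-2rg'(0).$$
Add these two inequalities and use $g(\pm2r)\le2tr^2$ and $2r-u\ge r$. We obtain $g'(u)-g'(0)\le12tr$.

With (2), this yields $\max(tu_0,\sqrt t)\ge\ln(n/\delta)/(96u)$. Either alternative implies $t\ge c\ln(n/\delta)/(\gamma\gamma_0)$. ∎

*Remark.* Since $|g'|\le t$, inequality (2) fails for small $u$. So for this class, an algorithm that is reliable under deadlines for all $\gamma_0>0$ can never stop. In particular, the conditional claim made for AS is false.

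Even the ordinary guarantee of AS needs a correction. Take a hypothesis and its complement. At edge zero, the stopping boundary of AS, which has order $\sqrt t$, is crossed almost surely. The error probability therefore tends to $1/2$ as $\gamma_0\to0$. A union bound over $t$, as in [DGW02], restores the ordinary guarantee, but no modification can restore the conditional one.

### 3.2 Variable-Tolerance Estimation Algorithm

Now each example is a bit with unknown mean $p\in[0,1]$. We are given a tolerance $\rho:[0,1]\to(0,1/20]$ with $|\rho(x)-\rho(y)|\le|x-y|/10$. An estimate is good if it is within $\rho(p)$ of $p$. This covers absolute error, relative error in $p$, and relative error in the edge $p-1/2$ (see Section 4). Define
$$v(x)=x(1-x)+\rho(x),\qquad N(x)=\frac{v(x)}{\rho(x)^2},\qquad N^*(p)=\sup_{I\ni p}\frac1{|I|}\int_IN,$$
where $I$ ranges over subintervals of $[0,1]$ of positive length. Thus $N(p)L$ is the sample size suggested by Bernstein's inequality, and $N^*$ is the Hardy–Littlewood maximal function of $N$.

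If $|y-x|\le\rho(x)$, then $\rho(y)/\rho(x)\in[0.9,1.1]$ and $|v(y)-v(x)|\le1.1\rho(x)$. Since $v\ge\rho$, it follows that
$$N(x)/3\le N(y)\le3N(x).\tag{3}$$

Let $K$ be the least number $K\ge24\ln(2/\delta)$ for which $K\int_0^1N$ is an integer, and call this integer $m+1$. Since $N\ge1$, we have $K\le24\ln(2/\delta)+1$. Define a grid $0=r_0<\dots<r_{m+1}=1$ and weights $c_0,\dots,c_m$ by
$$K\int_0^{r_j}N=j,\qquad c_j=\prod_{l=1}^j\frac{1-r_l}{r_l}.$$
For $t\ge m$ and $0\le i\le t-m$, define a distribution on $\{0,\dots,m\}$ by
$$R_i(j)=b_i\,c_j\Big/\binom t{i+j},$$
where $b_i$ is the normalizing constant.

> **Algorithm VE$(\delta,\rho)$.** For $t=m,2m,4m,\dots$:
> 1. Draw $t$ fresh bits and let $s$ be their sum.
> 2. Draw $U$ uniformly from $(0,1)$. For each $i$, let $J_i$ be the $U$-quantile of $R_i$.
> 3. If $s=i+J_i$ for some $i$, output $r_{J_i}$ and stop.

*Remark.* The index $i$ in step 3 is unique. Indeed,
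$$\ln\frac{R_i(j)}{R_i(j-1)}=\operatorname{logit}\frac{i+j}{t+1}-\operatorname{logit}r_j\tag{4}$$
increases with $i$. So $R_i$ increases stochastically, $J_i$ is nondecreasing, and $i+J_i$ is strictly increasing.

We will bound tails by *shifting*. Let $Q$ be a distribution on the integers and $\ell$ a fixed integer. If $Q(j)\le\eta\,Q(j+\ell)$ for all $j$ in some set, then that set has probability at most $\eta$.

We consider reliability first.

**Theorem 3.3.** VE is conditionally $\delta$-reliable. Moreover, for every $p$, its output is independent of $\tau$.

*Proof.* A round outputs $r_j$ with probability
$$\sum_i\binom t{i+j}p^{i+j}(1-p)^{t-i-j}R_i(j)=c_jp^j(1-p)^{m-j}\sum_ib_ip^i(1-p)^{t-m-i}.$$
The last sum does not depend on $j$. So whichever round outputs, the index has the law $Q(j)\propto c_jp^j(1-p)^{m-j}$. It remains to show that $Q$ gives the bad indices probability at most $\delta$.

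Write $\rho=\rho(p)$ and $v=v(p)$. Consider the intervals $(p+\rho/2,p+\rho)$ and $(p-\rho,p-\rho/2)$. By (3), each of them that lies in $[0,1]$ contains at least $Kv/(6\rho)-1\ge Kv/(12\rho)$ grid points. If one does not lie in $[0,1]$, there is no bad index on that side. For $p=0$ or $p=1$ the output is $r_0$ or $r_m$, respectively, and it is therefore good.

Let $0<p<1$. Then $\ln(Q(j)/Q(j-1))=\operatorname{logit}p-\operatorname{logit}r_j$. This has absolute value at least $\rho/(2v)$ whenever $|r_j-p|\ge\rho/2$.

Let $\ell$ be the number of grid points in the upper interval. If $r_j>p+\rho$, then $r_{j-\ell+1},\dots,r_j$ all exceed $p+\rho/2$. Hence
$$Q(j)\le e^{-\ell\rho/(2v)}Q(j-\ell)\le e^{-K/24}Q(j-\ell).$$
By shifting, these indices have probability at most $\delta/2$. The indices with $r_j<p-\rho$ are treated in the same way, shifting upwards. ∎

We turn to the number of examples.

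**Theorem 3.4.** For every $p$, VE satisfies $\mathrm E\tau\le CN^*(p)\ln(2/\delta)$.

*Proof.* Put $\kappa=KN^*(p)$ and $j_p=K\int_0^pN$, which need not be an integer. For $0\le j\le m+1$, the number $j-j_p=K\int_p^{r_j}N$ has the sign of $r_j-p$, and
$$|j-j_p|\le\kappa|r_j-p|.\tag{5}$$
In particular $j_p\le\kappa p$ and $m+1\le\kappa$.

By Lemma 2.1, it suffices to show that a round of size $t\ge\Lambda\kappa$ passes with probability at most $1/4$, for an absolute constant $\Lambda$. We first fix a large integer constant $M$, and then a large $\Lambda\ge72M$. The probability of passing is unchanged if we exchange zeros and ones and reflect $\rho$, so assume $p\le1/2$. Put $T=t+1$.

*Case 1: $Tp\le M$.* Here $j_p\le M/\Lambda<1$, so (5) gives $j\le\kappa r_j$ for all $j\ge1$. Take $i=8M$, which is at most $t-m$. For $j\ge1$,
$$(i+j)/T\le9Mj/T\le9Mr_j/\Lambda\le r_j/8.$$
By (4), $R_i(j)\le R_i(j-1)/8$, and so $\Pr\{J_i\ge1\}\le1/8$. If $J_i=0$, then every sum $s\le8M$ leads to an output. By Markov's inequality, $\Pr\{s>8M\}\le1/8$.

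*Case 2: $Tp>M$.* Put $\sigma=\sqrt{Tp}$. The standard bound on binomial atoms gives $\Pr\{s=l\}\le C_0/\sigma$ for all $l$, with an absolute constant $C_0\ge1$. Put $\eta=1/(16C_0)$.

Let $i_\pm$ be the integers nearest to $Tp-j_p\pm5\sigma$. They lie in $[0,t-m]$ for large $M$ and $\Lambda$, because $j_p\le Tp/\Lambda$, $m+1\le T/\Lambda$ and $p\le1/2$. We show that both $J_{i_\pm}$ are close to $j_p$.

Let $i=i_\pm$, and consider $1\le j\le m$ with $|j-j_p|\ge\eta\sigma/2$. By (5), the distance $d=|r_j-p|$ is at least $\Lambda|j-j_p|/T$. For $\Lambda\ge26/\eta$ we therefore have
$$\Big|\frac{i+j}T-p\Big|\le\frac{6\sigma+|j-j_p|}T\le\frac{13|j-j_p|}{\eta T}\le\frac d2.$$
The derivative of the logit is at least $1/(p+d)$ at points up to $p+d$. So (4) has the sign of $j_p-j$, and its absolute value is at least
$$\frac d{2(p+d)}\ge\min\Big(\frac14,\frac d{4p}\Big)\ge\min\Big(\frac14,\frac{\Lambda\eta}{8\sigma}\Big).$$
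Shift each tail towards $j_p$ by $\lfloor\eta\sigma/2\rfloor\ge\eta\sigma/4$. For large $M$ and $\Lambda$, this gives
$$\Pr\{|J_i-j_p|>\eta\sigma\}\le2\exp\big(-\min(\eta\sigma/16,\ \Lambda\eta^2/32)\big)\le1/32.$$

Thus with probability at least $15/16$, both $J_{i_\pm}$ are within $\eta\sigma$ of $j_p$. In that event the interval $[i_-+J_{i_-},\,i_++J_{i_+}]$ contains $[Tp-4\sigma,Tp+4\sigma]$. Only $J_{i_+}-J_{i_-}\le2\eta\sigma$ of its integers fail to have the form $i+J_i$.

The sum $s$ is independent of $U$, so it equals one of these integers with probability at most $2\eta C_0=1/8$. Also $\mathrm E(s-Tp)^2\le\sigma^2$, so $\Pr\{|s-Tp|>4\sigma\}\le1/16$. The three failure probabilities add up to $1/4$. ∎

The maximal function is also necessary, at every $p$ separately.

**Theorem 3.5.** Let $\delta\le1/4$. Every algorithm that is $\delta$-reliable under deadlines satisfies $\mathrm E\tau\ge cN^*(p)L$ at every $p\in[0,1]$.

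*Proof.* Suppose $\Pr_p\{\tau\le t\}\ge1/2$. We begin with the usual two-point bound. By symmetry let $p\le1/2$, and put $y=p+3\rho(p)$. No estimate is good for both $p$ and $y$. So the event "$\tau\le t$ and the output is good for $p$" has probability at least $3/8$ at $p$ and at most $1/4$ at $y$.

Pinsker's inequality gives $tD(p\|y)\ge1/32$. Since $D(p\|y)\le9\rho(p)^2/(y(1-y))\le30/N(p)$, we get
$$N(p)\le960\,t.\tag{6}$$

For $0<x<1$, let $\mu(x)=\mathrm E_x[S\mid\tau\le t]$, where $S$ is the sum of the first $t$ bits. Set $\mu(0)=0$ and $\mu(1)=t$. By Lemma 2.2 with $\theta=\operatorname{logit}x$, the function $\mu$ is nondecreasing, and it is smooth on $(0,1)$.

Let $I\ni p$ have length $|I|\ge\rho(p)$, and put $[y_1,y_2]=[p-6|I|,p+6|I|]\cap[0,1]$. For $x\in I$ we have $4\rho(x)\le4.4|I|$. Lemmas 3.6 and 3.7 below therefore give
$$L\int_IN\le400\,(\mu(y_2)-\mu(y_1))\le C\Big(t|I|+\sqrt{t\,(v(p)+|I|)}+1\Big).$$
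By (6), we have $1\le\rho(p)N(p)\le960t|I|$ and $v(p)=\rho(p)^2N(p)\le960t|I|^2$. So the right side is $O(t|I|)$, and the average of $N$ over $I$ is $O(t/L)$.

By (3), the average over a shorter interval containing $p$ is at most nine times the average over one of length $\rho(p)$. Hence $N^*(p)=O(t/L)$. ∎

**Lemma 3.6.** Suppose that $[y_1,y_2]\subseteq[0,1]$ contains every $y\in[0,1]$ with $|y-x|\le4\rho(x)$ for some $x\in I$. Then $L\int_IN\le400(\mu(y_2)-\mu(y_1))$.

*Proof.* Fix $x\le1/2$, the other case being symmetric, and write $\rho=\rho(x)$. The tolerances at $x+\rho$ and $x+4\rho$ add up to at most $2.5\rho$, so these two points have no common good estimate. Between them $y(1-y)\ge0.3v(x)$, so their logits differ by at most $10/(\rho N(x))$.

Since $2(1-2\delta)\ln((1-\delta)/\delta)\ge L/2$, Lemma 2.2 gives
$$\mu(x+4\rho)-\mu(x+\rho)\ge L\rho N(x)/20.$$
Consequently,
$$L\int_IN\le20\int_{y_1}^{y_2}\mu'(y)\int_{\{x\in I:\ |x-y|\le4\rho(x)\}}\frac{dx}{\rho(x)}\,dy.$$
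In the inner integral, $\rho(y)/\rho(x)\in[0.6,1.4]$. Its domain thus has measure at most $8\rho(y)/0.6$, and its integrand is at most $1.4/\rho(y)$. So it is less than $20$. ∎

**Lemma 3.7.** For $p\le y\le1$,
$$\mu(y)-ty\le10t|y-p|+2\sqrt{ty(1-y)}+4.$$
For $0\le y\le p$, the same bound holds for $ty-\mu(y)$.

*Proof.* By symmetry, we consider only $y\ge p$. The cases $y=0,1$ are trivial. Put $\pi=\Pr_y\{\tau\le t\}$. Data processing gives $tD(p\|y)\ge\frac12\ln(1/\pi)-\ln2$.

At $y$, the law of the $t$ bits given $\tau\le t$ has relative entropy at most $\ln(1/\pi)$ with respect to their product law. By superadditivity and convexity, $tD(\mu(y)/t\,\|\,y)\le\ln(1/\pi)$. Hence
$$D(\mu(y)/t\,\|\,y)\le2D(p\|y)+2/t.$$

Write $w=y(1-y)$, $d=y-p$ and $z=\mu(y)/t-y$. We may assume $z>0$. We have $D(p\|y)\le d^2/w$ and $D(y+z\|y)\ge z^2/(2w')$, where $w'$ is the maximum of $x(1-x)$ on $[y,y+z]$.

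If $y\ge1/2$, then $w'=w$. Otherwise $w'\le w+z$ and $d\le2w$. In both cases,
$$z^2\le4d^2+4w/t+z(8d+4/t).$$
This implies $z\le10d+2\sqrt{w/t}+4/t$. ∎

### 3.3 Game-Based Sampling Algorithm

Finally, consider an arbitrary problem in which an example takes one of $k\ge2$ values and there are $n$ answers. Let $\Delta$ be the simplex of distributions and $\Delta^\circ$ its interior. Our only assumption is that, for some $\alpha>0$, every $x$ in the promise satisfies $\min_ix_i\ge\alpha$.

We identify $x\in\Delta^\circ$ with its vector of log-odds $\theta=(\ln(x_i/x_k))_{i<k}\in\mathbb R^{k-1}$. Convexity always refers to $\theta$. Put $A(\theta)=\ln(1+\sum_ie^{\theta_i})$. For $q\in\Delta$ with entropy $H(q)$, define the affine function $\ell_q(\theta)=\sum_{i<k}q_i\theta_i+H(q)$. Then $D(q\|\cdot)=A-\ell_q$.

**The game.** Fix $\lambda>0$ and a starting position $p\in\Delta^\circ$. Each move has three steps.

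1. A player, who sees the current position $\theta$, names an answer.
2. An adversary picks a finitely supported distribution with mean $\theta$, and the new position is drawn from it.
3. The player makes a mistake if the named answer is bad at the new position.

After $r$ moves, the adversary receives the number of mistakes minus $\lambda D(p\|\text{final position})$.

The positions form a martingale, so the expected penalty is $\lambda$ times the expected increase of $A$. The values of the game are therefore given by $V^0=0$ and
$$V^{r+1}_a(\theta)=\lambda A(\theta)+\sup_{\mathrm E\theta'=\theta}\mathrm E\big[\mathbf 1\{a\text{ is bad at }\theta'\}+V^r(\theta')-\lambda A(\theta')\big],\qquad V^{r+1}=\min_aV^{r+1}_a.$$
By induction, $0\le V^r_a\le r$, and these values are nondecreasing in $r$ and nonincreasing in $\lambda$. Define
$$V_{\lambda,a}=\lim_{r\to\infty}V_a^r,\qquad V_\lambda=\min_aV_{\lambda,a},\qquad\Gamma(p)=\inf\{\lambda>0:V_\lambda(p)=0\},$$
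with $\inf\emptyset=\infty$. For $q\in\Delta$, also define
$$w_{\lambda,a}(q)=\sup_{x\in\Delta^\circ}\big[V_{\lambda,a}(x)-\lambda D(q\|x)\big]\in[0,\infty].$$

The algorithm below stops with certainty when the empirical distribution is easy, and otherwise with a probability read off from the game. Distances in $\Delta$ are in the maximum norm. Put $e_t=k\ln((t+1)/\alpha)$ and $\lambda_t=t/(L+4e_t)$.

> **Algorithm GS$(\delta)$**
> 1. Draw $\lceil\sqrt L\rceil$ examples, with empirical distribution $\hat p$. Let $\hat\Gamma$ be the smaller of $\ln(2+L)$ and $\sup\{\Gamma(q):q\in\Delta^\circ,\ \|q-\hat p\|\le L^{-1/5}\}$. Set $t_1=\lceil\hat\Gamma L+L^{2/3}\rceil+2$.
> 2. For $t=t_1,2t_1,4t_1,\dots$:
>    * Draw $t$ fresh examples, with empirical distribution $\hat q$.
>    * Choose $a$ minimizing $W_a(\hat q)=\inf\{w_{\lambda_t,a}(q):\|q-\hat q\|\le1/t\}$.
>    * With probability $\exp(-tW_a(\hat q)/\lambda_t)$, output $a$ and stop.

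**Theorem 3.8.** GS is conditionally $\delta$-reliable for every $\delta\in(0,1)$.

*Proof.* We show that each round is safe. Write $\lambda=\lambda_t$. If $V_\lambda\equiv\infty$, the round always passes. Otherwise, Lemma 3.9 below shows that $V_\lambda$ is finite everywhere, that $V_{\lambda,a}(x)\ge V_\lambda(x)+1$ when $a$ is bad at $x$, and that
$$V_{\lambda,a}(x)=\min_{q\in\Delta}\big[w_{\lambda,a}(q)+\lambda D(q\|x)\big].\tag{7}$$

Fix $x$ in the promise. By the method of types, there are at most $e^{e_t}$ possible values of $\hat q$. Each has probability between $e^{-tD(\hat q\|x)-e_t}$ and $e^{-tD(\hat q\|x)}$.

Since $t\ge3$, changing $u\in[0,1]$ by at most $1/t$ changes $u\ln u$ by at most $(\ln t)/t$. As all $x_i\ge\alpha$, it follows that
$$\|q-\hat q\|\le1/t\quad\Longrightarrow\quad t\,|D(q\|x)-D(\hat q\|x)|\le e_t.$$

By (7), the probability of seeing a given $\hat q$ and outputting its answer $a$ is at most $\exp(e_t-tV_{\lambda,a}(x)/\lambda)$. Summing over the $\hat q$ whose answer is bad gives
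$$\Pr\{\text{bad output}\}\le\exp\big(2e_t-t(V_\lambda(x)+1)/\lambda\big).$$
For the other direction, take $a$ and $q$ that attain $V_\lambda(x)$ in (7). Some possible $\hat q$ lies within $1/t$ of $q$, and this $\hat q$ alone shows that
$$\Pr\{\text{output}\}\ge\exp\big(-2e_t-tV_\lambda(x)/\lambda\big).$$
The ratio of the two bounds is $\exp(4e_t-t/\lambda)=\delta$. ∎

Call a family $(f_a)$ a *$\lambda$-potential* if the following hold, where $F=\max_af_a$:

* each $f_a$ is finite and convex, or identically $-\infty$, and at least one is finite;
* $F\le\lambda A$;
* $f_a\le F-1$ wherever $a$ is bad.

**Lemma 3.9.** (a) Every $\lambda$-potential satisfies $V_\lambda\le\lambda A-F$.

(b) If $V_\lambda$ is finite somewhere, then $f_a=\lambda A-V_{\lambda,a}$ is a $\lambda$-potential, and (7) holds.

*Proof.* (a) We show $V^r\le\lambda A-F$ by induction, the case $r=0$ being clear. At $\theta$, name an answer $a$ with $f_a(\theta)=F(\theta)$. At every $\theta'$,
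$$\mathbf 1\{a\text{ is bad}\}+V^r-\lambda A\le\mathbf 1\{a\text{ is bad}\}-F\le-f_a.$$
Jensen's inequality gives $V^{r+1}(\theta)\le\lambda A(\theta)-F(\theta)$.

(b) By the recursion, $\lambda A-V_a^{r+1}$ is the convex envelope of $\lambda A-V^r-\mathbf 1\{a\text{ is bad}\}$. A decreasing limit of finite convex functions on $\mathbb R^{k-1}$ is finite and convex, or identically $-\infty$. The bound $F\le\lambda A$ follows from $V_\lambda\ge0$. The adversary may stay in place, so $V_{\lambda,a}\ge V_\lambda+1$ wherever $a$ is bad. Thus $(f_a)$ is a $\lambda$-potential.

In (7), the inequality "$\le$" holds by definition, and both sides are infinite if $f_a\equiv-\infty$. Otherwise take a subgradient of $f_a$ at $x$. Because
$$f_a(\theta)\le\lambda A(\theta)\le\lambda\big(\ln k+\max(0,\theta_1,\dots,\theta_{k-1})\big),$$
this subgradient has the form $\lambda(q_1,\dots,q_{k-1})$ with $q\in\Delta$. Then $V_{\lambda,a}-\lambda D(q\|\cdot)=\lambda\ell_q-f_a$ is maximal at $x$, so this $q$ gives equality. ∎

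We can now identify the optimal cost.

**Theorem 3.10.** Let $p\in\Delta^\circ$.

(a) Every family of algorithms that are $\delta$-reliable under deadlines satisfies $\liminf_{\delta\to0}\mathrm E_p\tau/L\ge\Gamma(p)$. More precisely, for all $\lambda>0$ and $\delta<1/n$,
$$\Pr\nolimits_p\Big\{\tau\le\lambda\ln\frac1{n\delta}\Big\}\le n\,(n\delta)^{V_\lambda(p)}.\tag{8}$$

(b) GS satisfies $\lim_{\delta\to0}\mathrm E_p\tau/L=\Gamma(p)$.

*Proof.* (a) Put $G=\ln(1/(n\delta))$ and $t=\lfloor\lambda G\rfloor$, and assume $\pi=\Pr_p\{\tau\le t\}>0$. Define
$$\pi_a(\theta)=\Pr\nolimits_\theta\{\tau\le t,\text{ output }a\},\qquad f_a=\lambda A+G^{-1}\ln\pi_a.$$
Since $\lambda\ge t/G$, Lemma 2.2 shows that each $f_a$ is convex or identically $-\infty$. Clearly $f_a\le\lambda A$. Where $a$ is bad, $\pi_a\le\delta\sum_b\pi_b\le e^{-G}\max_b\pi_b$, so $f_a\le F-1$.

Hence $(f_a)$ is a $\lambda$-potential. Lemma 3.9(a) gives $V_\lambda(p)\le G^{-1}\ln(n/\pi)$, which is (8). If $\lambda<\Gamma(p)$, then $V_\lambda(p)>0$, and the right side of (8) tends to zero with $\delta$. This proves the bound on the expectation.

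(b) By (a), we may assume $\Gamma(p)<\infty$, and only the upper bound is needed.

A round outputs with certainty if $\hat q\in\Delta^\circ$ and $\Gamma(\hat q)<\lambda_t$. Indeed, in that case $V_{\lambda_t,a}(\hat q)=0$ for some $a$, and (7) forces $w_{\lambda_t,a}(\hat q)=0$.

By the Hoeffding bound, except with probability $\exp(-\Omega(L^{1/10}))$, both $\hat p$ and the first round's $\hat q$ lie within $L^{-1/5}/2$ of $p$. In that event, for large $L$, Lemma 3.11 below gives
$$\Gamma(\hat q)\le\hat\Gamma\le\Gamma(p)+o(1).$$
Moreover $\lambda_{t_1}>\hat\Gamma$, because $4e_{t_1}\hat\Gamma=O(\ln^2L)$ is smaller than $L^{2/3}$. So GS stops in the first round, having used at most $(\Gamma(p)+o(1))L$ examples.

It remains to bound the cost on the exceptional event. We always have $t_1=O(L\ln L)$. For large $L$, every round of size $t\ge2(\Gamma(p)+1)L$ has $\lambda_t\ge\Gamma(p)+1$. By Lemma 3.11 and the law of large numbers, such a round outputs with probability at least $3/4$. The later rounds use fresh examples, so by Lemma 2.1(b) the conditional expected cost is $O(L\ln L)$. Its contribution to $\mathrm E_p\tau$ tends to zero. ∎

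**Lemma 3.11.** $\Gamma$ is upper semicontinuous on $\Delta^\circ$.

*Proof.* Let $\lambda>\Gamma(p)$ and $0<\varepsilon<1$, and take the potential of Lemma 3.9(b). Some $f_{a_0}$ touches $\lambda A$ at $p$. It is convex and lies below the smooth function $\lambda A$, so it lies above their common tangent plane: $f_{a_0}\ge\lambda\ell_p$. Put
$$g_a=f_a-\lambda\ell_p-\varepsilon\quad(a\ne a_0),\qquad g_{a_0}=\max(f_{a_0}-\lambda\ell_p-\varepsilon,\,0).$$
Every $g_a$ lies between $f_a-\lambda\ell_p-\varepsilon$ and $f_a-\lambda\ell_p$. So $g_a\le\max_bg_b-(1-\varepsilon)$ wherever $a$ is bad. Also,
$$0\le\max_bg_b\le\max(\lambda D(p\|\cdot)-\varepsilon,\,0).$$

For $p'$ near $p$, write $(1+\varepsilon)p'=p+\varepsilon q$ with $q\in\Delta$. The quantity
$$(1+\varepsilon)D(p'\|x)-D(p\|x)-\varepsilon D(q\|x)=H(p)+\varepsilon H(q)-(1+\varepsilon)H(p')$$
does not depend on $x$, and it tends to zero as $p'\to p$. Hence $\max_bg_b\le(1+\varepsilon)\lambda D(p'\|\cdot)$ for all $p'$ close enough to $p$.

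Put $\lambda'=\lambda(1+\varepsilon)/(1-\varepsilon)$. The functions $g_a/(1-\varepsilon)+\lambda'\ell_{p'}$ then form a $\lambda'$-potential whose maximum equals $\lambda'A$ at $p'$. By Lemma 3.9(a), $\Gamma(p')\le\lambda'$. ∎

## 4. Comparison of the Algorithms

The comparison in this section is analytic. The table gives the order of the number of examples, without the factor $L$, or $\ln(n/\delta)$ in the first row. The "ordinary" column also omits iterated logarithms. We take $\varepsilon\le1/20$ and $\gamma\le\gamma_0\le1/4$. The last column follows from Theorems 3.1 and 3.2, and from Theorems 3.4 and 3.5 by integrating $N$.

| Problem | Batch | On-line, ordinary | On-line, conditional |
|---|---|---|---|
| Hypothesis selection | $1/\gamma^2$ | $1/\gamma_0^2$ | $1/(\gamma\gamma_0)$ |
| $\rho(x)=\varepsilon\max(\lvert x-\frac12\rvert,\gamma)$, at $p=\frac12+\gamma_0$ | $1/(\varepsilon\gamma)^2$ | $1/(\varepsilon\gamma_0)^2$ | $1/(\varepsilon^2\gamma\gamma_0)$ |
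| $\rho(x)=\varepsilon\max(x,p_0)$, at $p_0\le p\le\frac12$ | $1/(\varepsilon^2p_0)$ | $1/(\varepsilon^2p)$ | $\ln(2p/p_0)/(\varepsilon^2p)$ |
| $\rho(x)=\varepsilon$, at any $p$ | $1/\varepsilon^2$ | $p(1-p)/\varepsilon^2+1/\varepsilon$ | $1/\varepsilon^2$ |

**1. Which Savings Survive**

The three familiar kinds of adaptivity behave differently. Adapting to the size of a probability, as in [DKLR00], survives up to a logarithm. Adapting to an edge yields the geometric mean of the batch and ordinary costs. Adapting to the variance under a fixed absolute error, as in [NRTT24], is lost entirely: no conditionally reliable algorithm beats batch sampling by more than a constant factor at any $p$.

**2. One Move vs. Many Moves**

Allow the game of Section 3.3 only one move. The adversary can jump to any $x$ with a small probability $\eta$, and restore the mean by a displacement that costs $O(\eta^2)$. So the critical $\lambda$ becomes
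$$\min_a\ \sup_{x:\ a\text{ is bad at }x}\frac1{D(p\|x)}.$$
This is the optimal constant under the ordinary guarantee [Che59, DK19]. Conditional reliability thus replaces one move by arbitrarily many.

For example, consider deciding the sign of $p-1/2$ under the promise $\gamma\le|p-1/2|\le1/2-\alpha$. Put $u=\operatorname{logit}(1/2+\gamma)$. For $p$ in the promise,
$$\Gamma(p)=\frac1{u\,|2p-1|}.$$
To prove this, take $p>1/2$, put $\theta_0=\operatorname{logit}p$, and subtract $\lambda\ell_p$ from all potentials. The pair $f_+=0$, $f_-(\theta)=-\theta/u$ gives the upper bound, since
$$D(p\|\theta)=D(1-p\|\theta)-(2p-1)\theta\ge-(2p-1)\theta.$$
Here $\theta$ in the second argument denotes the law with log-odds $\theta$.

Conversely, if $V_\lambda(p)=0$, then $f_+$ has its minimum $0$ at $\theta_0$. So $f_+(-u)\ge f_+(u)\ge0$, which gives $f_-(-u)\ge1$ and $f_-(-u)-f_-(u)\ge2$. By convexity,
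$$\theta_0/u\le f_-(-\theta_0)\le\lambda D(p\|1-p)=\lambda(2p-1)\theta_0.$$

Wald's test, which stops when the score reaches $\pm\lceil L/u\rceil$, attains this constant. It is conditionally reliable by the classical reflection argument. Under the ordinary guarantee it is optimal at the two boundary points $p=1/2\pm\gamma$ [WW48]. Under the conditional guarantee it is asymptotically optimal at every point of the promise.

**3. The Saving Is at Most Quadratic**

In the setting of Section 3.3, let $\delta\le\min(n^{-2},k^{-1})$. Suppose that an algorithm that is $\delta$-reliable under deadlines stops by time $t$ with positive probability on some instance. Then there is a batch algorithm with error at most $\delta$ and sample size $O((L+t^2/L)/\alpha)$.

To see this, take $G\ge L/2$ and $\pi_a$ as in the proof of Theorem 3.10(a), and put $\eta=\min(1,G/(3t))$. By the multiplicative Chernoff bound, $O(L/(\alpha\eta^2))$ examples give $|\ln(\hat q_i/x_i)|\le\eta$ for all $i$, with probability $1-\delta$.

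Output the $a$ that maximizes $\pi_a(\hat q)$. Each $\pi_b(\hat q)$ is within a factor $e^{G/3}$ of $\pi_b(x)$. So $\pi_a(x)>e^{-G}\max_b\pi_b(x)$, and $a$ is good. Thus, for fixed $\alpha$, no problem allows a larger saving than the drop from $1/\gamma^2$ to $1/\gamma$ that CS achieves at constant $\gamma_0$.

**4. Optimality for a Fixed $\delta$**

Theorem 3.10 is asymptotic and needs $\alpha>0$, and we make no claim that GS is computationally efficient. Without identifying the cost, one can say something for every $\delta$ and every problem with $k$ outcomes. There is a single conditionally $\delta$-reliable algorithm with $\mathrm E_p\tau=O(k(1+\mathrm E_p\tau'))$, for every $p$ and every competitor $\tau'$ that is $\delta$-reliable under deadlines.

For $t=1,2,4,\dots$, this algorithm draws $Ckt$ examples, with empirical distribution $\hat q$. It then runs a safe round of size $t$ whose output probability under $\hat q$ is within $0.01$ of the best possible.

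Once $t\ge100\,\mathrm E_p\tau'$, the competitor truncated at $t$ is a safe round that outputs under $p$ with probability at least $0.99$. Also, $\mathrm E\,D(\hat q\|p)\le\mathrm E\,\chi^2(\hat q\|p)\le1/(Ct)$. For large $C$, Markov's and Pinsker's inequalities show that, with probability at least $0.99$, the laws of $t$ examples from $\hat q$ and from $p$ are within $0.01$ in total variation. The chosen round then outputs with probability at least $0.96$, and Lemma 2.1 applies.

Under the ordinary guarantee, the iterated logarithm rules out such a statement already for $k=2$ [Far64, NRTT24].
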